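# Uniform Mixtures Decide Which Dominated Strategies Projected Gradient Dynamics Eliminate

Claude

*Autonomous unpublished manuscript*

Projected gradient learning can keep a strictly dominated strategy alive forever. We determine, for every payoff matrix, the strategies to which this can happen. Call a set of actions closed if its uniform mixture does at least as well as each action outside it, whatever the opponent plays. A strictly dominated action is eliminated against every opponent if and only if some closed set omits it. This can be checked in polynomial time.

The criterion stays exact when the opponent must also learn by projected gradient. After repeating columns of the matrix, we can choose the opponent's payoffs so that every dominated action not excluded by the criterion survives in self-play, from an open set of initial conditions that contains the uniform profile. In a large two-column matrix with independent uniform entries, these actions make up about 61.8% of all actions.

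## 1 Introduction

Discarding strictly dominated actions is among the weakest requirements one can place on a learning rule. In continuous time, the replicator dynamic and the other follow-the-regularised-leader dynamics meet it [Mertikopoulos and Sandholm, 2016]. [Nisan and Zerah, 2026] identify a broad class of discrete-time algorithms that discard purely dominated actions on average. Many evolutionary dynamics fail the requirement [Hofbauer and Sandholm, 2011].

Projected gradient ascent fails it too, although it has no regret [Zinkevich, 2003]. [Sandholm et al., 2008] gave a single-population example in continuous time. [Anonymous, 2026], our starting point, gives two discrete-time examples with three rows and two columns. In the first, a strategic opponent repeatedly brings a dominated action back into the learner's support. In the second, the action survives although both players learn by projected gradient.

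Some sufficient conditions for elimination are also known. [Ahunbay and Bichler, 2025] show that projected gradient has no regret against replacing every action outside a set by the uniform mixture on that set. Hence the outside actions vanish in time average if that mixture strictly dominates all of them. [Ahunbay et al., 2026] eliminate actions iteratively using cubic potentials. [Piliouras et al., 2026] show that the equilibrium notion of Ahunbay and Bichler can put weight on dominated actions, which leaves open whether the algorithm plays them.

These results suggest two questions. Given a player's payoffs, which dominated actions is projected gradient certain to eliminate? And is the guarantee any better when the opponent is another gradient learner?

We answer both, for every payoff matrix. The guarantee covers exactly the dominated actions outside a set that we call the *uniform core*, and it is no better against a gradient learner. The second statement takes most of the work. The learner's payoffs are given, so the game cannot be designed around a convenient cycle. Instead, we show that a gradient learner with duplicated actions can act as a feedback controller with one variable of memory, and that this is enough to replace the strategic opponent.

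The uniform core is analogous to the saddles of [Shapley, 1964], with domination by one prescribed mixture. It shows that survival is a collective matter: one dominated action can let in another, which can let in a third. An action can therefore survive even if its best payoff is below the worst payoff of every undominated action.

## 2 Set Up

Player 1 has $n$ actions and player 2 has $\ell$. Their payoff matrices are $A,B\in\mathbb R^{n\times\ell}$ and their simplices of mixed strategies are $X$ and $Y$. Norms are Euclidean, and $L$ is the largest norm of a column of $A$. For a nonempty set $S$ of rows, $\bar x_S$ is the uniform mixture on $S$, and $x(S)=\sum_{i\in S}x_i$.

An action $\alpha$ is *strictly dominated* if some $p\in X$ satisfies $p^\top Ay>(Ay)_\alpha$ for all $y\in Y$. This includes domination by a pure action.

### 2.1 Projected gradient algorithm

Write $\Pi$ for Euclidean projection. Player 1 updates by
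$$x^{t+1}=\Pi_X(x^t+\gamma_tAy^t).$$
In *self-play*, player 2 updates by $y^{t+1}=\Pi_Y(y^t+\gamma_tB^\top x^t)$. Otherwise $(y^t)$ is arbitrary. Step sizes are always positive, with $\sum_t\gamma_t=\infty$. The *elapsed time* at round $t$ is $\sum_{t'<t}\gamma_{t'}$. In elapsed time, player 1 moves at speed at most $L$.

**Definition 2.1.** A set $C$ of actions *persists* if there are $\eta,H>0$ such that every sufficiently late interval of elapsed time of length $H$ contains a round with $x_i^t\ge\eta$ for all $i\in C$.

### 2.2 Closed sets and the uniform core

**Definition 2.2.** A nonempty set $S$ of rows is *closed* if
$$A_{jc}\le\frac1{|S|}\sum_{i\in S}A_{ic}\qquad\text{for every row }j\notin S\text{ and every column }c.$$
The *uniform core* $K(A)$ is the intersection of all closed sets.

The set of all rows is closed. To find the core, start from $S=\{i\}$. While some column violates the inequality, add to $S$ an outside row with the largest entry in that column. Call the result $\operatorname{cl}(i)$.

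**Lemma 2.3.** *The set $\operatorname{cl}(i)$ is the smallest closed set containing $i$. Hence $K(A)=\bigcap_i\operatorname{cl}(i)$ is computable in polynomial time, and it is closed whenever it is nonempty. It is nonempty unless some row is entrywise at least as large as every other row.*

The proof is in Appendix A.

A *replication* of $A$ is a matrix obtained by repeating each column of $A$ one or more times. Replication changes neither the payoff vectors that player 1 can face, nor the dominated actions, nor the core.

## 3 Results

**Theorem 3.1.** *Let $A$ be any payoff matrix and let $\alpha$ be a strictly dominated action.*

*(a) If $\alpha\notin K(A)$, then $x^t_\alpha\to0$ for all initial strategies, all step sizes and all sequences $(y^t)$.*

*(b) If $\alpha\in K(A)$ and $\gamma_t\to0$, there is a fixed sequence of pure actions of player 2 against which $K(A)$ persists from every initial strategy.*

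*(c) If $\alpha\in K(A)$, there are a replication $A'$ of $A$, a matrix $B'$, a number $\delta>0$, and a relatively open set $\mathcal O$ of profiles containing the uniform profile, with the following property. In self-play in $(A',B')$, the set $K(A)$ persists from every initial condition in $\mathcal O$ whenever $\sup_t\gamma_t\le\delta$.*

Persistence is visible in the empirical distribution of play.

**Corollary 3.2.** *In (b) and (c), take the no-regret step sizes $\gamma_t=\delta/\sqrt t$. Then $\liminf_T\frac1T\sum_{t\le T}x_i^t>0$ for every $i\in K(A)$.*

*Proof.* After reaching $\eta$, a coordinate stays at least $\eta/2$ for elapsed time $\eta/(2L)$. This is a fixed fraction of each late window of length $H+\eta/(2L)$. Such a window starting at round $t$ has $o(t)$ rounds, and their step sizes are asymptotically equal. ∎

To use exactly $\gamma_t=1/\sqrt t$ in (c), multiply both payoff matrices by $\delta$.

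The theorem describes what a player's own payoffs guarantee. For a particular $B$, more actions may be eliminated. We do not optimise $\eta$ or the number of repeated columns. Part (c) cannot hold from every initial condition, because Nash equilibria are fixed points.

### 3.1 One learner against a strategic opponent

When the support is $S$, some unused action enters precisely when one of them beats the *unweighted* average payoff on $S$. An action held with tiny probability counts fully in that average. The opponent can therefore enlarge the support one action at a time, using ever shorter moves so that nothing is lost along the way. The process stops only at a closed set. Appendix B proves (b) in this way and derives (a) from two monotone quantities.

Consider the matrices
$$
\begin{array}{c|cc}T&1&0\\M&0&1\\D&-d&1-d\end{array}
\qquad\text{and}\qquad
\begin{array}{c|cc}T&3&0\\M&0&3\\D&-9&2\\W&-1&-1\end{array}.
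$$
The first is from [Anonymous, 2026], where $D$ is shown to survive a strategic opponent for $0<d<1/2$. The set $\{T,M\}$ is closed exactly when $d\ge1/2$, so that range is sharp.

In the second, $W$ pays $-1$ for certain, while $T$ and $M$ never pay less than $0$. The average of $T$ and $M$ is $(3/2,3/2)$, so the second column lets in $D$. The average becomes $(-2,5/3)$, so the first column lets in $W$. Thus $W$ is in the core, and it survives in the self-play of part (c). If the dominated action $D$ is deleted, $W$ is eliminated against every opponent.

### 3.2 One learner with random payoffs

Chains of this kind are typical when the learner has many actions.

**Proposition 3.3.** *Fix $\ell\ge2$ and let the entries of $A$ be independent and uniform on $[0,1]$. Let $\zeta\in(0,1)$ solve $\zeta+\zeta^2+\dots+\zeta^\ell=1$. As $n\to\infty$, the fraction of strictly dominated actions tends to $1$ and*
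$$|K(A)|/n\to1-\zeta^\ell,$$
*both in probability. For $\ell=2$ the second limit is $(\sqrt5-1)/2$.*

The proof is in Appendix C.

### 3.3 Two independent learners

To prove (c), we must make a gradient learner carry out the sequence of ever shorter moves, over and over. Its payoffs depend only on player 1's current strategy, so it has to read the time from that strategy. The construction has three parts.

*A clock.* Take a largest set $S$ of simultaneous best replies to a fully mixed strategy. A separation argument gives an affine function $z(x)$ that increases throughout an excursion from the face spanned by $S$, through a point whose support contains the core, and back to that face. The opponent's moves can then be written as a function of $z$ (Appendix D).

*A memory.* The clock must be rewound after each excursion. A slow variable $m\in[0,1]$ with $\dot m=\kappa z$ switches between excursion and rewinding. As in [Anonymous, 2026], contact with the boundary erases small errors (Appendix E).

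*The opponent's payoffs.* A small group of the opponent's actions carries the mass $m$. The other actions form much larger groups, each paid by a quadratic scoring rule [Brier, 1950] for forecasting $x$. Their mass moves quickly to accurate forecasts, and the columns assigned to those forecasts implement the desired moves (Appendix F).

Appendix G passes to discrete time.

## A Projected Gradient Dynamics

Let $F$ be a Lipschitz vector field on a polytope $Z$. From each initial point, the continuous-time projected dynamic has a unique solution [Dupuis and Nagurney, 1993]. It is the Lipschitz path $w$ in $Z$ that satisfies, at almost every time,
$$\langle\dot w-F(w),\,w-\tilde w\rangle\le0\qquad\text{for all }\tilde w\in Z,\tag{1}$$
and it obeys $|\dot w|\le|F(w)|$. Lipschitz dependence on time is covered by making time a coordinate. Statements about derivatives below hold almost everywhere.

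**Lemma A.1.** *Let $F$ have Lipschitz constant $\Lambda$ and let $w$ be a solution. If a Lipschitz path $\hat w$ in $Z$ satisfies (1) with right-hand side $e(t)\ge0$, then*
$$|\hat w(t)-w(t)|^2\le \exp(2\Lambda t)\Big(|\hat w(0)-w(0)|^2+2\int_0^te\Big).$$

*Proof.* Use each path as the test point for the other and add the inequalities. This gives $\frac{d}{dt}|\hat w-w|^2\le2\Lambda|\hat w-w|^2+2e$. Apply Grönwall's inequality. ∎

This standard estimate gives continuous dependence on the initial point and on the field. It also covers the iterates $w^{t+1}=\Pi_Z(w^t+\gamma_tF(w^t))$, which satisfy
$$\big\langle(w^{t+1}-w^t)/\gamma_t-F(w^t),\,w^{t+1}-\tilde w\big\rangle\le0.$$
Their linear interpolation in elapsed time therefore has $e=O(\sup_t\gamma_t)$.

We treat player 1's motion in both settings at once. Let $u=Ay$ be the current payoff vector. In discrete time put $d=(x^{t+1}-x^t)/\gamma_t$ and $x^+=x^{t+1}$. In continuous time put $d=\dot x$ and $x^+=x$. Then $\sum_id_i=0$, and the optimality conditions for projection give a number $\lambda$ with
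$$d_i=u_i-\lambda\ \text{ if }x_i^+>0,\qquad u_i-\lambda\le d_i\le0\ \text{ if }x_i^+=0\tag{2}$$
(compare [Lahkar and Sandholm, 2008]).

**Lemma A.2.** *Fix a nonempty set $S$. Let $\bar u=\bar x_S\cdot u$, and for $j\notin S$ let*
$$\Psi_j(x)=x_j+\frac{1-x(S)}{|S|}.$$

*(i) As long as $u_j\le\bar u$ for all $j\notin S$, the mass $x(S)$ does not decrease and no $\Psi_j$ increases.*

*(ii) If these inequalities hold throughout with a margin $g>0$, then from a point $x$ all mass lies on $S$ once elapsed time $2(1-x(S))/g$ has passed.*

*(iii) Suppose that $S\subseteq\operatorname{supp}x^+$, that $j$ has the highest payoff outside $S$, and that $u_j>\bar u$. Then $d_j\ge(u_j-\bar u)/n$.*

*Proof.* (i) By (2), $d(S)/|S|\ge\bar u-\lambda$. If $\bar u\ge\lambda$, this gives $d(S)\ge0$. Otherwise $d_j\le0$ for every $j\notin S$, and again $d(S)\ge0$. The rate of change of $\Psi_j$ is $d_j-d(S)/|S|$. It is at most $0$ if $x_j^+=0$, and at most $u_j-\bar u$ if $x_j^+>0$.

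(ii) Apply the last bound to a largest outside coordinate of $x^+$. It shows that $\max_j\Psi_j$ falls at rate at least $g$ while $x^+(S)<1$. Initially $\max_j\Psi_j\le2(1-x(S))$.

(iii) By (2),
$$0=\sum_id_i\le|S|(\bar u-\lambda)+(n-|S|)(u_j-\lambda)_+.$$
This forces $\lambda<u_j$, and then $n(u_j-\lambda)\ge|S|(u_j-\bar u)$. Finally, $d_j\ge u_j-\lambda$. ∎

*Proof of Lemma 2.3.* Suppose that $S$ lies in a closed set $C$ and that column $c$ adds $j$ to $S$. Take one short step from $\bar x_S$ against $c$. By Lemma A.2, $j$ receives positive probability while all mass stays on $C$. Thus $j\in C$, and induction proves the first claim. If $i\in K(A)$, it follows that $K(A)=\operatorname{cl}(i)$.

For the last claim, choose $y$ against which distinct row vectors earn distinct payoffs, and let $i$ be a best reply. If a closed set $S$ omits $i$, every action in $S$ is also a best reply, so it has the same row as $i$. Closedness then makes that row entrywise maximal. If no row is entrywise maximal, therefore, $i\in K(A)$. ∎

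## B Proof of Theorem 3.1(a) and (b)

*Part (a).* Take a closed set $S$ that omits $\alpha$. By Lemma A.2(i), both $x^t(S)$ and $\Psi_\alpha(x^t)$ are monotone, so $x^t_\alpha$ converges. Suppose that the limit is positive, and let $p$ dominate $\alpha$ by a margin $\sigma>0$. For all large $t$, (2) gives
$$p\cdot d-d_\alpha\ge p\cdot u-u_\alpha\ge\sigma.$$
Then $p\cdot x^t-x_\alpha^t\to\infty$, which is impossible. (This last step is the interior selection argument of [Sandholm et al., 2008].) ∎

*Part (b).* Some set is not closed, for example any singleton other than $\{\alpha\}$. Choose $\rho\in(0,L]$ such that each non-closed set violates Definition 2.2 by at least $n\rho$ in some column. Put $\eta_k=\frac1n(\rho/4L)^k$.

Player 2 repeats a cycle of blocks $k=0,\dots,n\ell-1$, playing one column per block in rotation. Block $k$ lasts for an elapsed time between $\eta_k/(4L)$ and $\eta_k/(2L)$. This is possible once the steps are small, and earlier play is irrelevant.

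Within a cycle we construct sets $S_k$ whose coordinates are all at least $\eta_k$ when block $k$ begins. Let $S_0$ consist of one action of largest probability. During block $k$, the coordinates in $S_k$ stay at least $\eta_k/2\ge\eta_{k+1}$. Suppose that the current column violates closedness of $S_k$ by at least $n\rho$. By Lemma A.2(iii), a best outside action $j$ then ends the block with probability at least $\rho\eta_k/(4L)=\eta_{k+1}$, and we put $S_{k+1}=S_k\cup\{j\}$. Otherwise we put $S_{k+1}=S_k$.

A non-closed set grows within $\ell$ blocks. Hence $S_{n\ell}$ is closed and contains $K(A)$. Every cycle lasts at most $1/L$ and ends with all coordinates in $K(A)$ at least $\eta_{n\ell}$. ∎

## C Proof of Proposition 3.3

For each $\varepsilon>0$, some row lies in $(1-\varepsilon,1]^\ell$ with probability tending to one. It strictly dominates every row in $[0,1-\varepsilon]^\ell$, which proves the first limit.

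With probability at least $1-1/n$, no row is entrywise maximal. Then $K=K(A)$ is closed and $|K|\ge2$. Let $b$ be the average of its rows. All rows outside $K$ are entrywise at most $b$. No row inside $K$ is, since deleting it would weakly raise the average and leave a smaller closed set. So $K$ consists exactly of the rows outside the box $[0,b]$. Let $v=\prod_cb_c$ be the volume of this box.

We first keep $v$ away from $1$. The set $K$ is the union of the sets $\{i:A_{ic}>b_c\}$. One of these has at least $|K|/\ell$ elements, and it consists of the top rows in its column $c$. List all rows in decreasing order of column $c$. Their entries in any other column $c'$ are independent and uniform. By the strong law, the supremum of the running averages of an infinite such sequence is almost surely less than $1$.

Thus, with probability tending to one as $\varepsilon\to0$, uniformly in $n$, these running averages are at most $1-\varepsilon$ for all pairs $c\ne c'$. On that event $v\le b_{c'}\le1-\varepsilon/\ell$.

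The uniform law of large numbers over boxes gives, with errors tending to zero in probability,
$$\frac{|K|}n=1-v+o(1),\qquad\frac1n\sum_{i\in K}A_{ic}=\frac{1-vb_c}2+o(1).$$
The second left-hand side equals $b_c|K|/n$. Hence $b_c=1/(2-v)+o(1)$ for every $c$, and $v(2-v)^\ell=1+o(1)$.

Substituting $\zeta=1/(2-v)$ turns $v(2-v)^\ell=1$ into
$$(1-\zeta)(1-\zeta-\dots-\zeta^\ell)=0,\qquad v=\zeta^\ell.$$
The root $v=1$ has been excluded, and the result follows. ∎

## D Continuous Time Analysis

For the rest of the paper, $K=K(A)$ contains a strictly dominated action.

### D.1 The clock

Among interior points of $Y$, choose $y^*$ with the largest number of best replies. Let $S$ be its set of best replies and write $\bar x=\bar x_S$. No action of $S$ is strictly dominated, so $K\not\subseteq S$ and $S$ is not closed.

Take a column $c$ that violates closedness of $S$, and put
$$y_\theta=y^*+\theta(e_c-y^*),\qquad G(\theta)=\max_{i\notin S}(e_i-\bar x)^\top Ay_\theta.$$
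The function $G$ is convex and piecewise linear, with $G(0)<0<G(1)$. Let $\theta_0$ be its unique zero in $(0,1)$. Choose $\theta_1\in(\theta_0,1)$ and an action $j\notin S$ that attains the maximum throughout $[\theta_0,\theta_1]$.

For each non-closed set $C$, choose an interior strategy $y^C$ against which some action outside $C$ beats $\bar x_C$. Let $Y_0$ be the convex hull of these strategies, $y^*$ and $y_{\theta_1}$. It is a compact subset of the interior of $Y$.

**Lemma D.1.** *There are $\sigma>0$ and a vector $q$, supported on $S$ and with coordinate sum zero, such that $q^\top Ae_c>0$ and*
$$(\bar x+q-e_j)^\top Ay\ge\sigma\qquad\text{for all }y\in Y_0.$$

*Proof.* Suppose that all actions of $S\cup\{j\}$ tie at some $y\in Y_0$. Then $S$ stays tied along the segment from $y^*$ to $y$. At the first point where an outside action joins the tie, there are more than $|S|$ best replies. This contradicts the choice of $y^*$.

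So the compact convex set $\{((Ay)_i-(Ay)_j)_{i\in S}:y\in Y_0\}$ misses the origin. Some $p\in\mathbb R^S$ therefore has positive inner product with all of it. The point given by $y^*$ is a positive multiple of the all-ones vector, so we may normalise $\sum_ip_i=1$. Put $q=p-\bar x$, which gives the displayed inequality.

At $y_{\theta_0}$ this inequality reads $q^\top Ay_{\theta_0}\ge\sigma$. Since $q^\top Ay^*=0$, we get $q^\top Ae_c>0$. ∎

Define
$$s(x)=q\cdot x,\qquad z(x)=(\bar x+q-e_j)\cdot(x-\bar x)=s(x)-\Psi_j(x).$$
Thus $z\le s$, with equality when $x(S)=1$. By (2), while $S$ is in the support we have $\dot s=q^\top Ay$. Lemmas A.2(i) and D.1 then give
$$\dot z\ge\dot s\ \text{ if no action outside $S$ beats }\bar x,\qquad\dot z\ge\sigma\ \text{ if }x_j>0\text{ and }y\in Y_0.\tag{3}$$

### D.2 Coordinates

Let $P$ be the orthogonal projection onto the vectors supported on $S$ with sum zero. Put
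$$r=\frac{e_c-y^*}{q^\top Ae_c},\qquad v=PAr,\qquad V=\operatorname{range}(PA),\qquad V_0=V\cap q^\perp.$$
Then $q\cdot v=1$. Decompose
$$Px=s(x)v+\xi(x)+\omega(x),$$
where $\xi(x)$ is the orthogonal projection of $Px-s(x)v$ onto $V_0$.

When $S\subseteq\operatorname{supp}x^+$, (2) gives $Pd=PAy\in V$. Consequently,
$$\omega\text{ is constant while }S\text{ stays in the support, in continuous and in discrete time.}\tag{4}$$

Since $PAy^*=0$, every vector of $V$ has a preimage under $PA$ with coordinate sum zero. Fix a linear map $R$ from $V_0$ to such vectors with $PAR\xi=\xi$.

Put $\varepsilon_0=1/(8n)$. Call $x$ *safe* if $x(S)>|S|/(2n)$ and each of $|s(x)v|$, $|\xi(x)|$ and $|\omega(x)|$ is less than $\varepsilon_0$. At a safe point,
$$x_i=x(S)/|S|+(Px)_i>\varepsilon_0\qquad\text{for all }i\in S.$$

Finally, fix a relatively open ball $U$ around $y^*$, inside the interior of $Y$, on which $\bar x$ beats every action outside $S$ by at least some $g>0$. Fix $b>0$ with $y^*+br\in U$. This strategy equals $y_\theta$ for some $\theta<\theta_0$.

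### D.3 The excursion

**Lemma D.2.** *There are numbers $0<z_1<z_2<z_3$, a Lipschitz map $f:[z_1,z_3]\to Y_0$, and a solution $x^\circ$ on an interval $[0,t^\circ]$ of player 1's dynamic against $y=f(z(x^\circ))$, such that:*

1. *$f=y^*+br$ at $z_1$ and on $[z_2,z_3]$;*
2. *$x^\circ$ starts at $\bar x+z_1v$ and ends with all mass on $S$, and $z$ increases along it from $z_1$ to $z_3$;*
3. *at some time the support of $x^\circ$ contains $K$.*

*Both $z_3$ and $\sup_t|x^\circ(t)-\bar x|$ can be made arbitrarily small.*

*Proof.* Start at $\bar x+z_1v$ with $z_1$ small. We prescribe a continuous, piecewise linear path for $y$ in four moves. The total duration will be small enough to keep $S$ in the support.

First move $y$ from $y^*+br$ to $y_{\theta_1}$. Until it reaches $y_{\theta_0}$, (3) gives $\dot z\ge\dot s\ge b$. Afterwards Lemma A.2(iii) gives $\dot x_j>0$, so $x_j>0$ and $\dot z\ge\sigma$.

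Second, while the current support $C$ is not closed, move $y$ to $y^C$ and hold it there briefly. Do both so quickly that no action of $C$ leaves the support. By Lemma A.2(iii) the support grows strictly. After finitely many repetitions it is closed, so it contains $K$.

Third, move $y$ back to $y^*+br$, again without losing any action. Throughout the second and third moves, $\dot z\ge\sigma$.

Fourth, hold $y$ at $y^*+br$, so that $\dot z\ge b$. By Lemma A.2(ii), all mass returns to $S$, in a time that tends to zero with the duration of the first three moves. Let $z_2$ be the value of $z$ at that moment. Continue briefly and let $z_3$ be the final value.

We have $\dot z\ge\min(b,\sigma)$ throughout. Time is therefore a Lipschitz function of $z$, and so is $y$. This function is $f$. The last assertion holds because $z_1$ and the total duration can be arbitrarily small. ∎

Fix an excursion so small that $4z_3|v|<\varepsilon_0$ and, along it,
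$$x^\circ(S)>3/4,\qquad|s(x^\circ)v|<\varepsilon_0/2,\qquad|\xi(x^\circ)|<\varepsilon_0/2.$$
By (4), $\omega(x^\circ)=0$.

### D.4 The reduced system

Extend $f$ to $\mathbb R$ by making it equal to $y^*$ outside $(0,2z_3)$ and affine on $[0,z_1]$ and on $[z_3,2z_3]$. For $z\notin(z_1,z_2)$ we then have $f(z)=y^*+\beta(z)r$ with $0\le\beta\le b$. In particular, $\beta(z)=bz_+/z_1$ for $z\le z_1$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ up to $z_1/2$ and to $0$ from $z_1$ onwards. Define
$$\varphi(x)=f(z(x))-k\,\chi(z(x))\,R\xi(x),$$
with $k>0$ so small that $\varphi(x)\in U$ whenever $z(x)\notin(z_1,z_2)$.

For parameters $\kappa,a\ge0$, the *reduced system* is the projected dynamic of $(x,m)\in X\times[0,1]$ with field $(Ay(x,m),\,\kappa z(x))$, where
$$y(x,m)=(1-m)\big(\varphi(x)+ar\big)+m\big(y^*-ar\big).$$
By compactness, for small $a$ this strategy always lies in $Y$, and it lies in $U$ when $z\notin(z_1,z_2)$. At safe points with $z\notin(z_1,z_2)$, therefore, Lemma A.2(i)–(ii) applies, and
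$$\dot s=(1-m)\beta(z)+a(1-2m),\qquad\dot\xi=-(1-m)k\chi(z)\,\xi.\tag{5}$$

Let
$$\mathcal N=\{(x,m):x\text{ is safe},\ |s(x)|<a,\ m<a\}.$$

**Proposition D.3.** *There are $\kappa,a,\eta,H>0$ such that every solution of the reduced system starting in $\mathcal N$ has a time $t^*\in[1,H]$ for which:*

1. *$x$ is safe throughout $[0,t^*]$;*
2. *$\min_{i\in K}x_i\ge\eta$ at some time in $[0,t^*]$;*
3. *at time $t^*$ we have $s=m=0$, $x(S)=1$ and $|\xi|\le3\varepsilon_0/4$.*

## E Proof of Proposition D.3

We take $\kappa$ small and then $a$ small depending on $\kappa$. All estimates are uniform over $\mathcal N$. The trajectory has five segments.

On every segment except the second, as long as $x$ is safe, $x(S)$ does not decrease, $|\xi|$ does not increase, and $\omega$ is constant. On those segments we will show that $|s|\le4z_3$, so safety is never lost.

**Segment 1: Departure.** Follow the solution until $s=z_1$. Since $z\le s$, (5) applies. While $m\le1/4$,
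$$\dot s\ge\frac{3b}{4z_1}z_++\frac a2,\qquad\dot m\le\kappa z_+\le\frac{2\kappa z_1}b\,\dot s.$$
Hence $m\le a+2\kappa z_1(z_1+a)/b$, which is less than $1/4$ for small parameters. So $s$ increases to $z_1$ within time $2(z_1+a)/a$.

We also have $\dot s\le bs_+/z_1+a$, and initially $s<a$. The time spent with $s\le z_1/2$ therefore tends to infinity as $a\to0$. During that time $\chi=1$, so $\xi$ decays exponentially at rate at least $3k/4$. All mass is on $S$ after time $2/g$.

The segment thus ends at a point whose distance from $(x^\circ(0)+\omega,\,0)$ tends to zero as $\kappa,a\to0$. Here $\omega$ denotes the initial value of $\omega(x)$.

**Segment 2: Excursion.** The path $x^\circ+\omega$ is safe. It has the same support, the same velocity and the same values of $z$ as $x^\circ$, and $\chi=0$ along it. Hence $(x^\circ+\omega,0)$ solves the reduced system with $\kappa=a=0$.

By Lemma A.1, our solution follows this path as closely as we wish for time $t^\circ$. It keeps $S$ in its support, so it conserves $\omega$ and stays safe. At some time all its coordinates in $K$ exceed a constant $\eta>0$ that depends only on $x^\circ$ and $\varepsilon_0$. At the end of the segment,
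$$z>\frac{z_2+z_3}2,\qquad s<2z_3,\qquad\Psi_j<z_3,\qquad|\xi|\le\frac{3\varepsilon_0}4.$$

**Segment 3: Filling the memory.** This segment lasts for time $D=1/(\kappa z_2)+2/g$. Take $a$ so small that $aD<(z_3-z_2)/2$.

While $z>z_2$, (3) and (5) give $\dot z\ge\dot s\ge-a$. So $z>z_2$ throughout. The memory rises at rate at least $\kappa z_2$ until it reaches $1$, where it stays. By the end, $m=1$ and $x(S)=1$.

Since $\Psi_j$ does not increase, $s\ge3z_3$ implies $z\ge2z_3$, and then $\dot s\le a$. Hence $0<s<4z_3$ throughout.

**Segment 4: Rewinding.** While $m=1$, the opponent's strategy is $y^*-ar\in U$, whatever the value of $z$. All mass stays on $S$ and $\dot x=-av$. As long as $z=s$ is positive, $m$ stays at $1$. The solution reaches $(s,m)=(0,1)$ within time $4z_3/a$.

**Segment 5: Emptying the memory.** For $z=s\le0$, the equations are $\dot s=a(1-2m)$ and $\dot m=\kappa s$. With $\Omega=\sqrt{2a\kappa}$, the solution from $(0,1)$ is
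$$s(t)=-\frac a\Omega\sin\Omega t,\qquad m(t)=\frac{1+\cos\Omega t}2,\qquad0\le t\le\frac\pi\Omega.$$
For small $a$ we have $a/\Omega\le z_3$ and $\pi/\Omega\ge1$. The segment ends at $s=m=0$, with $x(S)=1$ and $|\xi|\le3\varepsilon_0/4$.

Let $t^*$ be the end of Segment 5, and let $H$ be the sum of the five bounds on the durations. ∎

## F The Opponent's Payoffs

Fix the constants of Proposition D.3. Choose a finite set $Q\subset X$ that comes within $\varepsilon_1\le1$ of every point of $X$, and a large integer $N$. For $p\in Q$ put
$$h_p(x)=2p\cdot x-|p|^2=|x|^2-|x-p|^2.$$
Player 2's actions are divided into groups as follows.

| Group | Number of actions | Payoff of each action to player 2 | Target mixture of columns |
|---|---|---|---|
| memory | $N$ | $\kappa z(x)/N$ | $y^*-ar$ |
| forecast $p\in Q$ | $N^3$ | $h_p(x)/N^2$ | $\varphi(p)+ar$ |

These payoffs are affine in $x$, so they define a matrix $B'$.

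For player 1, each action of player 2 is a copy of a column of $A$. Within each group, assign the columns so that their frequencies are within $O(1/N)$ of the target mixture. The targets are interior, so for large $N$ every column is used. The resulting matrix $A'$ is a replication of $A$.

Call a strategy of player 2 *balanced* if it is uniform within each group. Projected gradient steps preserve balance, because actions in a group have equal payoffs. By Lemma A.1, so does the continuous-time dynamic. Write $m$ for the mass of the memory group and $\mu_p$ for the mass of forecast group $p$.

**Lemma F.1.** *Let $\varepsilon>0$. If $\varepsilon_1$ is small enough, and $N$ is then large enough, the following holds. Along every continuous-time solution of $(A',B')$ with a balanced start, $(x,m)$ stays within $\varepsilon$, on $[0,H]$, of the solution of the reduced system with the same initial point.*

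*Proof.* Below, $C$ denotes constants independent of $Q$ and $N$, and $C_Q$ denotes constants independent of $N$.

Apply (1) to player 2 with a balanced test point $(\tilde m,\tilde\mu)$, and multiply by $N$:
$$(\dot m-\kappa z)(m-\tilde m)+\frac1N\Big(\frac{\dot\mu}N-h\Big)\cdot(\mu-\tilde\mu)\le0.\tag{6}$$
Player 2's speed is at most the norm of its payoff vector. Squaring this bound and multiplying by $N$ gives
$$\dot m^2+|\dot\mu|^2/N^2\le\kappa^2z^2+|h|^2\le C_Q.\tag{7}$$

*The memory follows the reduced system.* By (6) and (7),
$$(\dot m-\kappa z)(m-\tilde m)\le C_Q/N\qquad\text{for all }\tilde m\in[0,1].\tag{8}$$

*The forecasts are accurate.* Divide $[0,H]$ into $\lceil H/\varepsilon_1\rceil$ intervals of length at most $\varepsilon_1$. On each interval, some fixed $p_0\in Q$ stays within $(1+L)\varepsilon_1$ of $x$. Take $\tilde m=m$ and $\tilde\mu=(1-m)e_{p_0}$ in (6). This gives
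$$\sum_p\mu_p\big(|x-p|^2-|x-p_0|^2\big)\le-\frac1N\,\dot\mu\cdot(\mu-\tilde\mu)
=-\frac1N\Big(\frac12\frac d{dt}|\mu-\tilde\mu|^2+\dot{\tilde\mu}\cdot(\mu-\tilde\mu)\Big).$$
By (7), $|\dot{\tilde\mu}|=|\dot m|\le C_Q$. So the right-hand side integrates to at most $C_Q/N$ on each interval. Summing over the intervals,
$$\int_0^H\sum_p\mu_p|x-p|^2\,dt\le C\varepsilon_1^2+\frac{C_Q}{\varepsilon_1N}.\tag{9}$$

*Player 1 follows the reduced system.* Since $\varphi$ is Lipschitz, player 1's payoff vector differs from $Ay(x,m)$ by at most $C\sum_p\mu_p|x-p|+C/N$. Together with (8), this shows that $(x,m)$ satisfies (1) for the reduced system with error
$$e(t)=C\sum_p\mu_p|x-p|+C_Q/N.$$
By (9) and the Cauchy–Schwarz inequality, $\int_0^He$ is arbitrarily small when $\varepsilon_1$ is small and $N$ is then large. Lemma A.1 completes the proof. ∎

## G Proof of Theorem 3.1(c)

Choose $\varepsilon>0$ with $3\varepsilon<\min(\varepsilon_0,\eta/2)$. Take it also so small that every $(x,m)$ within $3\varepsilon$ of a point described in Proposition D.3(3) satisfies all the inequalities defining $\mathcal N$, except possibly the one for $\omega$.

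Fix the game $(A',B')$ of Lemma F.1 for this $\varepsilon$, with $N^{-2}<a$. For a strategy $y$ of player 2, let $y^\flat$ be obtained by averaging within groups. It is the nearest balanced strategy to $y$, and it has the same memory mass $m(y)$. For $\delta>0$, define
$$\mathcal O=\{(x,y):(x,m(y))\in\mathcal N,\ |y-y^\flat|<\delta\}.$$
This set is relatively open. It contains the uniform profile, at which $Px=0$, $x(S)=|S|/n$, $m<N^{-2}$ and $y=y^\flat$.

Start self-play at $(x,y)\in\mathcal O$, with steps at most $\delta$. Lemma A.1 compares the iterates with the continuous-time solution from $(x,y^\flat)$. Lemma F.1 compares that solution with the reduced solution from $(x,m(y))$. So for small $\delta$, uniformly over $\mathcal O$ and over the step sequence, $(x^t,m(y^t))$ is within $2\varepsilon$ of the reduced solution up to elapsed time $H$. Decrease $\delta$ so that $\delta\le1/2$ and the reduced solution moves by at most $\varepsilon$ in time $\delta$.

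Let $t^*$ be the time given by Proposition D.3, and stop at the last iterate with elapsed time at most $t^*$. Up to this point every iterate has $S$ in its support, and some iterate has $\min_{i\in K}x_i^t\ge\eta/2$.

The stopped iterate lies in $\mathcal O$, for three reasons.

1. Its image $(x,m)$ is within $3\varepsilon$ of the reduced solution at $t^*$. This gives all the inequalities defining $\mathcal N$ except the one for $\omega$.
2. The value of $\omega$ has not changed, by (4).
3. The distance $|y^t-(y^t)^\flat|$ has not increased. Indeed, for fixed $x^t$, player 2's update is a nonexpansive map that sends balanced strategies to balanced strategies.

Thus from any point of $\mathcal O$, self-play returns to $\mathcal O$ after an elapsed time between $1/2$ and $H$. On the way, it gives every action of $K$ probability at least $\eta/2$ simultaneously. The remaining steps are still at most $\delta$ and still have infinite sum, so the argument repeats indefinitely. Hence $K$ persists. ∎
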